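# Location-Private Federated Data Completion in Sparse Mobile CrowdSensing: The Client Threshold and the Exact Asymptotic Risk

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Sparse Mobile CrowdSensing, the completed map is meant for publication, while the times and places at which each client sensed are secret. Local differential privacy (LDP) protects them but multiplies the squared error by a factor of order $\epsilon^{-2}$. We determine the cost of hiding only the times and places from an observer who knows the true map and reads every message. We assume a fixed, smooth, identifiable model such as rank-$r$ matrices, $n$ clients with independent sensing masks of known law, Gaussian sensor noise unseen by the observer, a server that follows the protocol, and privacy parameters $\epsilon\le1$, $\delta\le n^{-2}$. If some mask leaves the map undetermined along an analytic curve, the minimax risk jumps at $n\asymp\epsilon^{-2}\log(1/\delta)$. Below this threshold it equals the LDP rate up to a factor $O(\log^3n)$. Above it the risk is $O(1/n)$, with no dependence on $\epsilon$. When $\epsilon\to0$ and $n\epsilon^2/\log(1/\delta)\to\infty$, we find the exact constant: a Bures–Wasserstein barycenter equation replaces the averaging of Fisher information. The lower bounds cover fully interactive protocols, and the matching protocol uses $O(\log n)$ rounds and no cryptography.**

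***Index Terms*—Location privacy, data completion, federated learning, sparse crowdsensing, minimax risk.**

## I. Introduction

Sparse Mobile CrowdSensing (SMCS) builds a spatio-temporal map of a city from the few cells that its participants visit. The map, whether of air quality or traffic, is public information. What a participant needs to protect is the *mask*, the set of times and places at which the readings were taken.

Wang et al. [1] recently proposed federated data completion for this setting. Their aim is that an eavesdropper should recover at most the global map, and not the movements of any client. Their formal guarantee is local differential privacy (LDP), which hides much more. In standard estimation problems with $n$ clients, LDP raises the squared error from order $1/n$ to order $1/(n\epsilon^2)$ [2], [3]. Taking the stated aim as the definition of privacy raises three questions.

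1) Must hiding locations cost as much as hiding everything? A reading reveals its location to anyone who knows the map. A client could invent convincing readings for other places if it knew the map too, but the map is the object being estimated.

2) How many clients, and how much interaction, does it take to break this circle? Every message must be private, including those sent while the estimate is still poor.

3) How much accuracy is lost because each client sees only a fragment? Without privacy, the information in different fragments adds up. With privacy, the server cannot know which fragment a message describes.

We answer these questions for a fixed smooth model with Gaussian sensor noise, under the assumptions of Section III. **1)** Hiding locations can be much cheaper than LDP. Clients strengthen their messages as the public estimate improves, and the factor $\epsilon^{-2}$ disappears. **2)** For sparse masks and $\delta\le n^{-2}$, this takes on the order of $\epsilon^{-2}\log(1/\delta)$ clients. It is impossible with one round or with $\delta=0$. **3)** The remaining loss is a constant factor, which we determine exactly as $\epsilon\to0$.

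Our contributions are as follows.

- We construct a location-private protocol with risk $O(1/n)$ whenever $\epsilon\le1$, $\delta\le n^{-2}$ and $n\epsilon^2\ge C\log(1/\delta)$. It tolerates unknown symmetric noise of bounded variance (Theorem 1).
- For Gaussian noise, we identify the exact asymptotic risk when also $\epsilon\to0$ and $n\epsilon^2/\log(1/\delta)\to\infty$. We attain it and prove that no interactive protocol does better (Theorems 2 and 3).
- When some mask cannot determine the map, we prove that the threshold is necessary up to a constant factor (Theorem 4). At $\delta=n^{-2}$, multiplying $\epsilon$ by a constant takes the risk from $\Omega(\log^{-4}n)$ to $O(1/n)$.
- When cells are sensed independently, we bound the ratio of private to non-private asymptotic risk between $\max\{1,D/k\}$ and $1+\mu D/k$. Here $D$ is the model dimension, $k$ the expected number of readings per client, and $\mu$ the coherence (Theorem 5).

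Section II reviews earlier work, and Section III defines the problem. Section IV describes the protocol, and Section V proves the upper and lower bounds. Section VI evaluates them under random sensing, and Section VII concludes.

## II. Related Work

### A. Data Completion

Low-rank matrices can be recovered from few random entries [4], and efficient estimators are known under Gaussian noise [5]. Deep matrix factorization [6], on which [1] builds, uses a nonlinear decoder. Our results apply to low-rank models and to decoders whose outputs form a smooth manifold.

### B. Privacy Protection in Data Completion

Private matrix completion has mostly been analyzed with a trusted aggregator and one row per user [7], [8]. In SMCS, Wang et al. [9] obfuscate the reported location and adjust the reading to fit it. Under LDP, the rate $1/(n\epsilon^2)$ persists with full interaction and with relaxed forms of privacy [3]. Barnes et al. [10] bound Fisher information under LDP. Steinberger [11] obtains exact efficiency for scalar parameters and sequentially interactive LDP protocols, using a pilot estimate followed by a locally optimal mechanism. We use the same two-step outline for a different privacy requirement.

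That requirement is an approximate form of Pufferfish privacy [12]. The closest earlier works are profile-based privacy [13] and distribution obfuscation by coupling [14]. Both hide which distribution produced a client's data, and both take the candidate distributions as known, exactly or approximately. Here those distributions depend on the unknown map and must be learned from the private messages themselves. To our knowledge, neither the client threshold nor the efficiency bound for this problem was known.

Several of our tools have earlier sources. PrivKV [15] fills absent values using estimates from earlier iterations, within LDP. Silencing clients whose budgets are spent follows individual privacy filters [16], although our losses depend on the unknown map and must be estimated. Wasserstein barycenters [17], [18] are known to arise from independence constraints in fair regression [19], [20]. Our lower bounds use the van Trees argument [21] and the product structure of communication protocols, as in [22].

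## III. Problem Definition

### A. Problem Description

A city has $N$ subareas observed over $T$ time slots. Each client takes noisy readings in some of the $d=TN$ cells, and a server estimates the whole map from their messages.

The observer may be the server itself. It sees every message, knows the true map, and may know the masks of all other clients. It does not know the realized sensor errors. All parties follow the protocol, and the readings are not reused in other releases.

### B. Problem Formulation

We identify the map with $Y\in\mathbb R^d$ and a mask with a diagonal $0/1$ matrix $L$. The masks $L_1,\dots,L_n$ are independent with a known law $p$, whose support is $\mathcal S$. Client $i$ holds $L_i$ and

$$y_i=L_i(Y+\xi_i),\qquad \xi_i\sim\mathcal N(0,I_d),\tag{1}$$

where the errors are independent of each other and of the masks. We write $\mathbb E_L$ for the average over $p$ and $q_c$ for the probability that cell $c$ is sensed. Let $\Pi$ project onto the cells with $q_c>0$, and let $q_{\min}$ be the smallest positive $q_c$. The symbols $\|\cdot\|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean, operator, Frobenius and nuclear norms.

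*Assumption 1 (Identifiable model):* The map lies in a nonempty compact subset $\mathcal Y\subseteq[-B,B]^d$ of a smooth embedded manifold of dimension $D\ge1$. The set $\mathcal Y$ is the closure of its relative interior. The projection $\Pi$ is injective on $\mathcal Y$ and on the tangent space at each point of $\mathcal Y$.

Assumption 1 holds throughout. Rank-$r$ matrices give $D=r(T+N-r)$. Let $U=U_Y\in\mathbb R^{d\times D}$ be an orthonormal tangent basis. Compactness and Taylor's theorem give, for $Y,Y'\in\mathcal Y$,

$$\|Y-Y'\|\le C\|\Pi(Y-Y')\|,\qquad \|(I-U_{Y'}U_{Y'}^\top)(Y-Y')\|\le C\|Y-Y'\|^2.\tag{2}$$

Unless called absolute, constants may depend on the model $(\mathcal Y,B,p)$. They never depend on $n$, $\epsilon$ or $\delta$.

A client with mask $L$ has Fisher information $F_L=U^\top LU$. The classical non-private asymptotic risk is $V_0(Y)/n$, where $V_0(Y)=\operatorname{tr}[(\mathbb E_LF_L)^{-1}]$.

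*Assumption 2 (Sparse sensing):* There are a mask $L^0\in\mathcal S$ and a real-analytic curve $Y(s)\in\mathcal Y$, defined near $s=0$ with nonzero derivative there, such that $L^0Y(s)$ is constant.

Only Theorem 4 uses Assumption 2. For rank $r$, it holds as soon as one possible mask has fewer than $r$ readings in one time slot. Indeed, take an interior map and a nonzero vector in its row space that vanishes on those readings, and add $s$ times this vector to that row.

*Definition 1 (Protocol):* A protocol starts with public randomness and runs for a finite number of steps. At each step the current transcript selects a client. That client posts a message computed from the transcript, its data and its private coins. Clients may speak repeatedly. We write $Z^t$ for the transcript after $t$ steps and $Z$ for the final one. In a *one-round* protocol, each client speaks once and ignores the other messages.

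*Definition 2 (Location privacy):* A protocol is $(\epsilon,\delta)$-location-private if

$$P_Y(Z\in E\mid\mathbf L)\le e^\epsilon P_Y(Z\in E\mid\mathbf L')+\delta\tag{3}$$

for every $Y\in\mathcal Y$, every event $E$, and all $\mathbf L,\mathbf L'\in\mathcal S^n$ that differ in one client. The probability is over sensor errors and coins.

Every $(\epsilon,\delta)$-LDP protocol satisfies (3).

**Problem [location-private data completion]:** Determine

$$\mathcal R_n(\epsilon,\delta)=\inf\ \sup_{Y\in\mathcal Y}\mathbb E_Y\|\hat Y(Z)-Y\|^2,\tag{4}$$

where the infimum is over all $(\epsilon,\delta)$-location-private protocols and all estimators.

## IV. Methodology

The protocol has two phases. The first learns an *anchor*, a public estimate of the sensed cells. In the second, clients upload residuals from the anchor, padded so that all masks produce nearly the same distribution.

### A. Optimal Upload Covariance

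The best common covariance solves

$$\Sigma=\mathbb E_L\Big[\big(\Sigma^{3/2}F_L\Sigma^{3/2}\big)^{1/2}\Big].\tag{5}$$

Lemma 1 shows that (5) has a unique positive definite solution. We set $V(Y)=\operatorname{tr}\Sigma$.

The non-private covariance $\Sigma_0=(\mathbb E_LF_L)^{-1}$ is the arithmetic mean of the matrices $\Sigma_0F_L\Sigma_0$. Equation (5) is the Bures–Wasserstein barycenter equation [17], [18] for the matrices $\Sigma F_L\Sigma$. For $D=1$, privacy replaces the information $\mathbb E_LF_L$ by $(\mathbb E_L\sqrt{F_L})^2$.

Write the polar decomposition $LU\Sigma^{3/2}=O_L(\Sigma^{3/2}F_L\Sigma^{3/2})^{1/2}$, where the partial isometry $O_L$ has the same range as the left side. Put $G_L=\Sigma^{1/2}O_L^\top$ and $\Gamma=\mathbb E_LG_L$. By (5),

$$G_L=G_LL,\qquad G_LG_L^\top\preceq\Sigma,\qquad \Gamma\Pi=\Gamma,\qquad \Gamma U=I_D.\tag{6}$$

### B. Anchor Learning Phase

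Fix $\alpha\in(0,1]$. Assign a separate group of $m=\lfloor\alpha n/d\rfloor$ clients to each cell with $q_c>0$, without regard to their data.

Consider one cell, with value $\theta$ and sensing probability $q$. Let $b_i$ indicate whether client $i$ of its group visited it, and let $y_{ic}$ be the reading if so. Set

$$a=\epsilon/20,\qquad \tau=8(B+1),\qquad R=\lceil\log_4m\rceil,\qquad \gamma_j=2^{j-R-2}.$$

Then $\sum_{j=1}^R\gamma_j<1/2$ and $\gamma_{R+1}=1/2$. All bits below take values $\pm1$.

*1) Coverage check:* Client $i$ posts a bit $z_{i0}$ with mean $ab_i$. The group aborts if $|(am)^{-1}\sum_iz_{i0}-q|>0.04q$.

*2) Refinement:* Each client secretly selects at most one round, choosing $j\in\{1,\dots,R\}$ with probability $\gamma_j$. Initially $\vartheta_1=0$ and all clients are active.

In round $j$, an active visitor who selected this round posts a bit $z_{ij}$ with mean $\sin((y_{ic}-\vartheta_j)/\tau)$. Every other active client posts a fair bit. For inactive clients, $z_{ij}=0$. The server sets

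$$\vartheta_{j+1}=\operatorname{clip}_{[-B,B]}\Big(\vartheta_j+\frac{\tau}{\gamma_jqm}\sum_iz_{ij}\Big).\tag{7}$$

*3) Leakage filter:* Client $i$ is active in round $j+1$ if and only if $|\hat\ell_{ij}|\le a$, where

$$\hat\ell_{ij}=\sum_{l=1}^j\gamma_lz_{il}\sin\frac{\vartheta_{j+1}-\vartheta_l}{\tau}.\tag{8}$$

This quantity is computed from the transcript alone.

Collect the final values $\vartheta_{R+1}$ into the anchor $\vartheta\in\mathbb R^d$, with zeros in cells that are never sensed. The pilot map $\tilde Y$ minimizes $\|\Pi Y'-\vartheta\|$ over $Y'\in\mathcal Y$. If any group aborts, the server outputs a fixed point of $\mathcal Y$ and skips the next phase.

### C. Padded Upload Phase

The server computes $U,\Sigma,G_L,\Gamma$ at $\tilde Y$. Fix a cutoff $\beta>0$.

Each remaining client forms the residual $y_i-L_i\vartheta$. It replaces every coordinate of magnitude above $\beta$ by a fresh standard normal variable conditioned to have magnitude above $\beta$. Call the result $x_i$. The client posts

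$$Z_i=G_{L_i}x_i+\chi_i,\qquad \chi_i\sim\mathcal N(0,\Sigma-G_{L_i}G_{L_i}^\top),\tag{9}$$

with fresh $\chi_i$. Let $\bar Z$ be the average of these uploads, and let $\nu=\int_{-\beta}^\beta x^2\phi(x)\,dx$, where $\phi$ is the standard normal density. The completed map is

$$\hat Y=\tilde Y+U\big(\bar Z/\nu+\Gamma(\vartheta-\tilde Y)\big).\tag{10}$$

The two phases take $R+2=O(\log n)$ rounds.

## V. Theoretical Analysis

We first solve the covariance equation. We then prove privacy and accuracy for the two phases, and finish with the two lower bounds.

### A. Covariance Analysis

*Lemma 1:* For $Y\in\mathcal Y$, let

$$\mathcal X=\{\mathbb E_L[K_LLU]:K_L\in\mathbb R^{D\times d},\ \|K_L\|_{\rm op}\le1\}.$$

Equation (5) has a unique positive definite solution, $V$ is continuous on $\mathcal Y$, and

$$V(Y)=\min\{\|X^{-1}\|_F^2:X\in\mathcal X\text{ invertible}\}.\tag{11}$$

*Proof:* The set $\mathcal X$ is compact, convex and invariant under left multiplication by orthogonal matrices. By polar decomposition it contains $\mathbb E_LF_L^{1/2}$, which is positive definite by Assumption 1. So the minimum in (11) is attained at a positive definite $X$. There is only one such minimizer, because $\operatorname{tr}X^{-2}$ is strictly convex on positive definite matrices.

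The derivative of $\|X^{-1}\|_F^2$ at this point in direction $H$ is $-2\operatorname{tr}(HX^{-3})$. Hence $X=\mathbb E_L[K_LLU]$ maximizes $\operatorname{tr}(X'X^{-3})$ over $X'\in\mathcal X$. It follows that $\operatorname{tr}(K_LLUX^{-3})=\|LUX^{-3}\|_*$ for each $L\in\mathcal S$.

A contraction $K$ with $\operatorname{tr}(KA)=\|A\|_*$ maps each left singular vector of $A$ with nonzero singular value to the matching right one. Thus $KA=(A^\top A)^{1/2}$. Applying this for each $L$ and averaging gives

$$X^{-2}=\mathbb E_L(X^{-3}F_LX^{-3})^{1/2},$$

so $\Sigma=X^{-2}$ solves (5).

Conversely, let $\Sigma\succ0$ solve (5), and put $X=\Sigma^{-1/2}$. The choice $K_L=O_L^\top$ shows that $X\in\mathcal X$. Every $X'\in\mathcal X$ satisfies

$$\operatorname{tr}(X'X^{-3})\le\mathbb E_L\|LUX^{-3}\|_*=\operatorname{tr}X^{-2}.$$

By convexity, $X$ is the positive definite minimizer. This proves uniqueness.

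Finally, $\|X^{-1}\|_F^{-2}$ extends continuously by zero to singular matrices, and $U_Y$ can locally be chosen continuously. So $1/V$ is the maximum of a jointly continuous function over a fixed compact set of contractions, and is therefore continuous. □

### B. Location Privacy Protection

*Lemma 2:* Consider one group of the anchor phase, with $|\theta|\le B$ and $0<\epsilon\le1$. Suppose only that the sensor errors are independent, symmetric and of variance at most one. Let $\lambda\ge\max\{R,1\}$ and $m\ge C_0\lambda/(q^3\epsilon^2)$, where $C_0$ is a large absolute constant. Put $\omega=11q^{-1}\sqrt{\lambda/m}$.

(a) Changing one entry of any fixed vector $b\in\{0,1\}^m$ gives $(\epsilon,4e^{-\lambda})$-indistinguishable transcripts, in the sense of (3).

(b) For every fixed $b$, with probability at least $1-4e^{-\lambda}$, the group aborts or $|\vartheta_{R+1}-\theta|\le2\tau\omega$.

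(c) If the $b_i$ are independent Bernoulli$(q)$ variables, the group aborts with probability at most $4e^{-\lambda}$, and

$$\mathbb E\big[|\vartheta_{R+1}-\theta|^4;\text{ no abort}\big]\le C\tau^4(q^{-4}m^{-2}+e^{-\lambda}).$$

*Proof:* Choose $C_0$ large enough that $\omega\le a\sqrt q/72$. Define

$$u_j=\frac{\theta-\vartheta_j}{\tau},\qquad w_j=\gamma_j|u_j|,\qquad \ell_{ij}=\sum_{l=1}^j\gamma_lz_{il}\sin u_l.$$

Then $|u_j|\le1/4$. After an abort, set $z_{ij}=0$ for all $j\ge1$. Since sine is 1-Lipschitz and $\sum_{l=1}^j\gamma_l\le\gamma_{j+1}$,

$$|\hat\ell_{ij}-\ell_{ij}|\le w_{j+1}.\tag{12}$$

*Step 1: The likelihood.* For a visitor and any constant $x$, symmetry gives

$$\mathbb E\sin\frac{y_{ic}-x}{\tau}=\kappa_i\sin\frac{\theta-x}{\tau},\qquad \kappa_i=\mathbb E\cos\frac{\xi_{ic}}{\tau}\in[0.99,1].$$

A fixed transcript determines all anchors and active sets. Average over each client's secret round and error. The probability of the transcript through round $j$, divided by its probability when $b=0$, is then

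$$\prod_{i=1}^m(1+ab_iz_{i0})(1+b_i\kappa_i\ell_{ij}).\tag{13}$$

Thus the bits of round $j$ are independent given the past. An active visitor's bit has conditional mean $\kappa_i\gamma_j\sin u_j/(1+\kappa_i\ell_{i,j-1})$, and every other $z_{ij}$ has conditional mean zero. Put

$$\zeta_j=\frac1{qm}\sum_i\big(z_{ij}-\mathbb E[z_{ij}\mid\text{past}]\big).$$

*Step 2: Three events.* For every fixed $b$, the following hold together with probability at least $1-4e^{-\lambda}$:

$$\Big|\sum_i(z_{i0}/a-b_i)\Big|\le0.01qm,\qquad \sum_{j=1}^R\zeta_j^2\le\frac{6\lambda}{q^2m},\qquad \|\mathbf z\|_{\rm op}\le8\sqrt m.\tag{14}$$

Here $\mathbf z$ is the $m\times R$ matrix of refinement messages.

The first event fails with probability at most $2e^{-\lambda}$ by Hoeffding's inequality.

For the second, $\zeta_j$ is conditionally sub-Gaussian with variance proxy $1/(q^2m)$. Hence $\mathbb E[e^{q^2m\zeta_j^2/4}\mid\text{past}]\le\sqrt2$. Markov's inequality bounds the failure probability by $2^{R/2}e^{-3\lambda/2}\le e^{-\lambda}$.

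For the third, first take $b=0$. For fixed unit vectors $x,x'$, Azuma's inequality gives $P(x^\top\mathbf zx'>4\sqrt m)\le e^{-8m}$. The operator norm is at most twice the maximum of this form over two $1/4$-nets, of sizes at most $9^m$ and $9^R$ [23]. For general $b$, the ratio (13) is at most $1.6^m$. Since $R\le m$, the failure probability is at most $(1.6\cdot81)^me^{-8m}\le e^{-\lambda}$.

*Step 3: Induction.* Assume (14) and no abort, so that $|\sum_ib_i-qm|\le0.05qm$. We claim that for $j=0,\dots,R$:

- (i) $\max_i|\ell_{ij}|\le2a$;
- (ii) at most $0.05qm$ clients have $|\hat\ell_{ij}|>a$;
- (iii) $w_{l+1}\le w_l/2+2|\zeta_l|$ for $1\le l\le j$.

The case $j=0$ is immediate. Assume the claims for $j-1$. Before clipping, (7) changes $u_j$ to

$$u_j-\rho_j\sin u_j-\zeta_j/\gamma_j,\qquad \rho_j=\frac1{qm}\sum_{\text{active visitors}}\frac{\kappa_i}{1+\kappa_i\ell_{i,j-1}}.$$

There are between $0.9qm$ and $1.05qm$ active visitors, and $2a\le0.1$. So $0.81\le\rho_j\le1.17$. Also $0.98\le\sin(u)/u\le1$ for $0<|u|\le1/4$. Therefore $|u_j-\rho_j\sin u_j|\le|u_j|/4$. Clipping cannot increase the error, and $\gamma_{j+1}=2\gamma_j$, so (iii) follows.

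Since $w_1\le1/(8\sqrt m)$, the triangle inequality and (iii) give

$$\|(w_1,\dots,w_{j+1})\|\le2w_1+4\|\zeta\|\le\omega.\tag{15}$$

An inactive client has $\ell_{ij}=\ell_{i,j-1}$. By (12), an active one has $|\ell_{ij}|\le a+2w_j\le2a$. This proves (i).

By (14) and (15), $\sum_i\ell_{ij}^2\le64m\omega^2$. By (12), a client with $|\hat\ell_{ij}|>a$ has $|\ell_{ij}|>a/2$. There are at most $256m\omega^2/a^2\le0.05qm$ such clients, which proves (ii).

*Step 4: Conclusions.* For every $b$, the transcripts with $\max_i|\ell_{iR}|\le2a$ have probability at least $1-4e^{-\lambda}$. They include the aborted ones. On these transcripts, each client's factor in (13) lies in $[e^{-\epsilon},e^\epsilon]$, and it equals one when $b_i=0$. This proves (a).

Part (b) follows from $|\vartheta_{R+1}-\theta|=2\tau w_{R+1}$ and (15).

For (c), Hoeffding's inequality gives $|\sum_ib_i-qm|\le0.03qm$ except with probability $2e^{-\lambda}$. Together with the first event in (14), this rules out an abort. Under (14) and no abort, (iii) gives

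$$w_{R+1}\le w_1+2\sum_{j=1}^R2^{j-R}|\zeta_j|.$$

The right side has $L^4$ norm $O(1/(q\sqrt m))$. When (14) fails, the error is still at most $2B$. □

*Theorem 1 (Rate independent of the privacy level):* Let $n\ge2$, $0<\epsilon\le1$, $0<\delta\le n^{-2}$ and

$$n\ge2C_0\,d\,q_{\min}^{-3}\,\epsilon^{-2}\log(4d/\delta).$$

The anchor phase with $\alpha=1$ satisfies (3) for every $Y\in[-B,B]^d$. Its output has risk at most $C/n$ on $\mathcal Y$. Both claims hold for independent symmetric errors of variance at most one, whose laws may be unknown and may differ between clients.

*Proof:* Apply Lemma 2 with $\lambda=\log(4d/\delta)\ge R$. A client's mask affects only its own group, so part (a) gives privacy.

Put $h=\Pi Y-\vartheta$. By part (c),

$$P(\text{abort})\le\delta,\qquad \mathbb E[\|h\|^4;\text{ no abort}]\le Cn^{-2}.\tag{16}$$

The definition of the pilot gives $\|\Pi(\tilde Y-Y)\|\le2\|h\|$. By (2), $\|\tilde Y-Y\|\le C\|h\|$, and the risk bound follows. □

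### C. Convergence Analysis

From here on the errors are Gaussian, as in (1).

*Theorem 2 (Attainable constant):* For every $\eta>0$ there are $\alpha$, $\beta$ and $C_\eta$ with the following property. Suppose that $n\ge2$, $0<\epsilon\le1$, $0<\delta\le n^{-2}$ and $n\epsilon^2\ge C_\eta\log(1/\delta)$. Then the two-phase protocol satisfies (3) for every $Y\in[-B,B]^d$, and

$$\mathbb E_Y\|\hat Y-Y\|^2\le(1+\eta)\frac{V(Y)}n\qquad\text{for every }Y\in\mathcal Y.$$

*Proof:* Choose $\alpha$ and $\beta$ so that $\nu^{-2}(1-\alpha)^{-1}\le1+\eta/2$. Constants in this proof may depend on them. For large $C_\eta$, Lemma 2 applies with $\lambda=\log(4d/\delta)$, and (16) holds.

*Privacy.* Condition on a first phase without abort, and put $h=\Pi Y-\vartheta$. For a sensed cell $c$, the density of $x_{ic}$ relative to $\mathcal N(0,1)$ is

$$e^{xh_c-h_c^2/2}\quad(|x|\le\beta),\qquad \frac{P(|\xi_{ic}+h_c|>\beta)}{P(|\xi_{ic}|>\beta)}\quad(|x|>\beta).$$

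Since $|h_c|\le2B$, both logarithms have magnitude at most $C|h_c|$.

If the sensed coordinates were exactly standard normal, (9) would have law $\mathcal N(0,\Sigma)$ for every mask. Bounds on a density ratio survive the application of a common random map. Hence, for every mask,

$$e^{-C\|h\|}\le\frac{d\,\mathrm{Law}(Z_i)}{d\,\mathcal N(0,\Sigma)}\le e^{C\|h\|}.\tag{17}$$

Fix all masks. By Lemma 2(b), with probability at least $1-\delta$, some group aborts or $\|h\|\le C\sqrt{\log(1/\delta)/n}$. In the second case the exponent in (17) is at most $\epsilon/2$ once $C_\eta$ is large. This proves (3) for second-phase clients. For first-phase clients, it follows from Lemma 2(a) by post-processing.

*Accuracy.* The resampled tail has mean zero, so for a sensed cell

$$\mathbb Ex_{ic}=\int_{-\beta}^\beta x\phi(x-h_c)\,dx=\nu h_c+O(h_c^2).$$

The matrices $G_L$ are uniformly bounded, by (6) and Lemma 1. Averaging over the mask gives $\mathbb EZ_i=\nu\Gamma h+O(\|h\|^2)$. The conditional bias of (10) is therefore

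$$(U\Gamma-I)(Y-\tilde Y)+O(\|h\|^2).$$

By (6), $U\Gamma-I$ vanishes on the tangent space at $\tilde Y$. So (2) makes the whole bias $O(\|h\|^2)$.

By (17), $\mathbb E\|Z_i\|^2\le e^{C\|h\|}V(\tilde Y)$. There are at least $(1-\alpha)n$ conditionally independent uploads. Using (16),

$$n\,\mathbb E_Y\|\hat Y-Y\|^2\le\frac{\mathbb E[e^{C\|h\|}V(\tilde Y);\text{ no abort}]}{\nu^2(1-\alpha)}+\frac Cn.$$

The vector $h$ is bounded, and $V$ is uniformly continuous and bounded away from zero. By (16), the numerator is at most $V(Y)+o(1)$ as $n\to\infty$, uniformly in $Y$, $\epsilon$ and $\delta$. Increasing $C_\eta$ forces $n$ to be large enough. □

### D. Optimality Analysis

Both lower bounds use two facts. In both, the map is fixed and the masks are drawn from $p$.

*Product structure.* Given the transcript up to a stopping time, the clients' inputs are independent. A message changes the conditional law of its sender's input only. To see this, include the private coins in the inputs and use induction: given the past, each message is a function of one input. In particular, if $f_i$ and $f_j$ are centered square-integrable functions of different inputs, then

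$$\mathbb E\big[\mathbb E[f_i\mid Z^t]\,\mathbb E[f_j\mid Z^t]\big]=\mathbb E[f_if_j]=0.\tag{18}$$

*Averaged privacy.* Averaging (3) over masks shows that $P_Y(Z\in\cdot\mid L_i=L)$ and $P_Y(Z\in\cdot)$ are $(\epsilon,\delta)$-indistinguishable in both directions, for every $L\in\mathcal S$.

*Theorem 3 (Efficiency bound):* Let $\epsilon_n,\delta_n\to0$, and let $Y_0$ lie in the relative interior of $\mathcal Y$. Every sequence of $(\epsilon_n,\delta_n)$-location-private protocols and estimators satisfies

$$\liminf_{n\to\infty}\ \sup_{Y\in\mathcal Y,\ \|Y-Y_0\|\le n^{-1/4}}n\,\mathbb E_Y\|\hat Y-Y\|^2\ge V(Y_0).$$

*Proof:* Let $U=U_{Y_0}$ and use the local coordinates $\theta=U^\top(Y-Y_0)$. The inverse chart has Jacobian $W(\theta)$, with $W(0)=U$. Draw $\theta$ from a rescaled smooth density $\varphi_n$ supported in $\|\theta\|\le n^{-1/4}/2$, with Fisher information matrix $H_n=O(\sqrt n)$. Unsubscripted expectations below include this prior.

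Client $i$ has score $S_i=W(\theta)^\top L_i\xi_i$. Define

$$\bar S_i=\mathbb E_\theta[S_i\mid Z],\qquad J_n=\frac1n\sum_i\mathbb E[\bar S_i\bar S_i^\top],\qquad C_{n,L}=\frac1n\sum_i\mathbb E[\bar S_i\xi_i^\top\mid L_i=L].$$

Let $\hat\theta$ be the projection of $U^\top(\hat Y-Y_0)$ onto the unit ball, so that $\|\hat\theta-\theta\|\le\|\hat Y-Y\|$. Put $\Psi=\sum_i\bar S_i+\nabla\log\varphi_n(\theta)$. Integration by parts gives $\mathbb E[(\hat\theta-\theta)\Psi^\top]=I$. By (18), $\mathbb E[\Psi\Psi^\top]=nJ_n+H_n$. The matrix Cauchy–Schwarz inequality now yields

$$n\,\mathbb E\|\hat Y-Y\|^2\ge\operatorname{tr}\big[(J_n+H_n/n)^{-1}\big].\tag{19}$$

We next constrain $J_n$. Since $\mathbb E[\bar S_i\bar S_i^\top]=\mathbb E[\bar S_iS_i^\top]$ and $W(\theta)\to U$ uniformly on the support of the prior,

$$J_n=\mathbb E_L[C_{n,L}LU]+o(1).\tag{20}$$

Given $L_i=L$, the vector $\xi_i$ has identity covariance. A Schur complement of the averaged second-moment matrix of $(\bar S_i,\xi_i)$ therefore gives

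$$C_{n,L}C_{n,L}^\top\preceq\frac1n\sum_i\mathbb E[\bar S_i\bar S_i^\top\mid L_i=L].\tag{21}$$

The vector $\bar S_i$ is a function of $(\theta,Z)$. By averaged privacy, conditioning on $L_i=L$ changes the law of this pair by at most $e^{\epsilon_n}-1+\delta_n$ in total variation. By Jensen's inequality, the fourth moment of $\|\bar S_i\|$ is at most $C/p(L)$ under either law. Cauchy–Schwarz shows that the right side of (21) is $J_n+O(\sqrt{\epsilon_n+\delta_n})$.

All these matrices are bounded. By (20) and (21), any subsequential limit satisfies

$$J=\mathbb E_L[C_LLU],\qquad C_LC_L^\top\preceq J\quad\text{for all }L\in\mathcal S.$$

If $J$ is singular, the right side of (19) tends to infinity along that subsequence. Otherwise $K_L=J^{-1/2}C_L$ is a contraction, so $J^{1/2}\in\mathcal X$. Then (11) gives $\operatorname{tr}J^{-1}\ge V(Y_0)$. □

*Corollary 1 (Exact asymptotic risk):* If $\epsilon_n\to0$, $0<\delta_n\le n^{-2}$ and $n\epsilon_n^2/\log(1/\delta_n)\to\infty$, then

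$$n\,\mathcal R_n(\epsilon_n,\delta_n)\longrightarrow\max_{Y\in\mathcal Y}V(Y).$$

*Proof:* Combine Theorems 2 and 3, using the continuity of $V$ and the density of the relative interior. □

### E. Client Complexity Analysis

The idea of the last lower bound is that, with few clients, no nearby map can be ruled out at confidence $1-\delta$. The messages must then hide locations for many maps at once, which limits what they can say about the true one.

*Theorem 4 (Necessity of the threshold):* Under Assumption 2 there are $c_1>0$ and $n_0$ such that the following holds for $n\ge n_0$, $0\le\epsilon\le1$ and $0\le\delta\le n^{-2}$. Consider an $(\epsilon,\delta)$-location-private protocol, and suppose that either

(a) $n\epsilon^2\le c_1\log(1/\delta)$, which includes every case with $\delta=0$, or

(b) the protocol has one round.

Then every estimator satisfies

$$\sup_{Y\in\mathcal Y}\mathbb E_Y\|\hat Y-Y\|^2\ge\frac{c_1}{(1+n\epsilon^2)\log^3n}.$$

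*Proof:* By weakening the privacy guarantee, we may assume $\epsilon\ge n^{-1/2}$ and $\delta>0$. For large $n$ this can be done while preserving (a), and it changes $1+n\epsilon^2$ by at most a factor of two. Write $P_s$ for the law under $Y(s)$, and set

$$\Delta(s)=Y(s)-Y(0),\qquad g=\lceil\log_2n\rceil,\qquad A=1+3000n\epsilon^2,\qquad\lambda=\log(1/\delta).$$

*Step 1: Information about the map implies exposure.* Under $P_0$, the likelihood ratio of client $i$'s data is

$$\Lambda_i(s)=\exp\big(\xi_i^\top L_i\Delta(s)-\tfrac12\Delta(s)^\top L_i\Delta(s)\big).$$

The martingale $M_{it}(s)=\mathbb E_0[\Lambda_i(s)\mid Z^t]$ starts at one and changes only when client $i$ speaks. By the product structure, $dP_s/dP_0=\prod_iM_{it}(s)$ on $Z^t$.

Let $\pi_{it}(s)=P_s(L_i=L^0\mid Z^t)/p(L^0)$. Since $\Lambda_i(s)=1$ when $L_i=L^0$, Bayes' rule and the product structure give

$$\pi_{it}(0)=M_{it}(s)\,\pi_{it}(s).\tag{22}$$

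Call client $i$ *exposed at $s$* when $\pi_{it}(s)\notin[e^{-2\epsilon},e^{2\epsilon}]$. Let $E_+$ and $E_-$ be the events that $\pi_{it}(s)$ ever lies above or below this interval. The variable $\pi_{it}(s)$ is the density of $P_s(\cdot\mid L_i=L^0)$ relative to $P_s$ on $Z^t$. Stopping at the first crossing and using averaged privacy gives

$$e^{2\epsilon}P_s(E_+)\le e^\epsilon P_s(E_+)+\delta,\qquad P_s(E_-)\le e^{-\epsilon}P_s(E_-)+\delta.$$

Since $n/\epsilon\le n^{3/2}\le\delta^{-3/4}$, it follows that

$$\sum_iP_s(i\text{ is ever exposed at }s)\le3n\delta/\epsilon\le3\delta^{1/4}.\tag{23}$$

Let $t_s$ be the first time that $|\log M_{it}(s)|>4\epsilon$ for some $i$, with $t_s=\infty$ if there is none. By (22), if $t_s<\infty$, then some client is exposed at $0$ or at $s$ at that time.

*Step 2: Exposure is unlikely under $P_0$.* Given $L_i$, the exponent in $\Lambda_i(s)$ is normal with mean and variance $O(s^2)$. From $|e^x-1|\le|x|e^{|x|}$ and Cauchy–Schwarz,

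$$\|\Lambda_i(s)-1\|_{L^g}\le C|s|\sqrt g\qquad\text{when }|s|\sqrt g\le1.$$

Put $s_0=c_0/\sqrt g$ and $\Xi_s=\max_{i,t}|M_{it}(s)-1|$. For small $c_0$ and $|s|\le s_0$, Doob's inequality and $n^{1/g}\le2$ give $\|\Xi_s\|_{L^g}\le1/4$. Thus

$$\mathbb E_0\Xi_s^2\le1,\qquad P_0(\Xi_s>1/2)\le1/n.\tag{24}$$

Up to and including time $t_s$, at most one of the martingales lies outside $[e^{-4\epsilon},e^{4\epsilon}]$. As $(e^{4\epsilon}-1)^2\le3000\epsilon^2$,

$$\sum_i(M_{it}(s)-1)^2\le3000n\epsilon^2+\Xi_s^2\qquad(t\le t_s).\tag{25}$$

We claim that, for $c_1$ small and $n_0$ large,

$$P_0(t_s<\infty)\le\frac1{70g}\qquad(|s|\le s_0).\tag{26}$$

In case (a), we may assume $A\le\lambda/16$. Evaluate the martingales at the earlier of $t_s$ and the end of the protocol. By (18), (24) and (25), the sum $\sum_i(M_{it}(s)-1)$ has variance at most $A$.

Apply Chebyshev's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Outside an event of probability $1/n+256A/\lambda^2$,

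$$\log\prod_iM_{it}(s)\ge-\lambda/16-A\ge-\lambda/8.$$

On stopped transcripts satisfying this inequality, $dP_0\le\delta^{-1/8}dP_s$. Applying (23) at $0$ and at $s$ gives

$$P_0(t_s<\infty)\le3\delta^{1/4}+3\delta^{1/8}+\frac1n+\frac{256A}{\lambda^2}.$$

Now $\delta\le n^{-2}$, $A\le1+3000c_1\lambda$ and $\lambda\ge2\log n$ imply (26).

In case (b), exposure of client $i$ depends only on the public randomness and its own message. The likelihood ratio of this pair is the final value of $M_{it}(s)$, which is at least $1/2$ when $\Xi_s\le1/2$. Changing measure separately for each client gives $P_0(t_s<\infty)\le9\delta^{1/4}+1/n$. This again implies (26).

*Step 3: Passing to a much closer map.* Let $s_j=s_0\sin(j/g)$ for $j=1,\dots,7g$. Let $t_*$ be the earliest of the times $t_{s_j}$ and the end of the protocol. By (26), $t_*$ is the end with $P_0$-probability at least $0.9$. Define

$$f(s)=\big(M_{it_*}(s)-1\big)_{i\le n}\in L^2(P_0)^n.$$

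Then $f(0)=0$. By (24) and (25), $\|f(s_j)\|\le\sqrt A$ for every $j$.

The curve is analytic, so $\Lambda_i(s)$ extends to a bounded holomorphic $L^2(P_0)$-valued function on a fixed complex disc. Conditional expectation is a contraction. Hence $f$ extends to the same disc with norm at most $C\sqrt n$.

Let $Q$ be the Taylor polynomial of $f$ of degree $g$. For large $n$, $s_0$ is at most half the radius of the disc, and Cauchy's estimates give

$$\|f(s)-Q(s)\|\le C\sqrt n\,2^{-g}\le Cn^{-1/2}\qquad(|s|\le s_0).$$

The function $\tilde Q(x)=Q(s_0\sin x)$ is a trigonometric polynomial of degree at most $g$. Bernstein's inequality [24] states that $\sup\|\tilde Q'\|\le g\sup\|\tilde Q\|$. The Hilbert-valued form follows by applying the scalar one to each unit linear functional.

Modulo $2\pi$, every $x$ lies within $1/(2g)$ of some $j/g$. Therefore

$$\sup\|\tilde Q\|\le2\sqrt A+\tfrac12\sup\|\tilde Q\|,$$

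and so $\sup\|\tilde Q'\|\le4g\sqrt A$. For $s_*=s_0\sin(1/(200g\sqrt A))$ we obtain

$$\|f(s_*)\|\le1/50+Cn^{-1/2}\le1/40.$$

*Step 4: Two indistinguishable maps.* Write $f_i=f_i(s_*)$. By (18) and Markov's inequality, with $P_0$-probability at least $0.98$,

$$\Big|\sum_if_i\Big|\le\frac14\qquad\text{and}\qquad\sum_if_i^2\le\frac1{16}.$$

On this event $\prod_i(1+f_i)\ge e^{-5/16}>1/2$. Intersect it with the event that $t_*$ is the end. The likelihood ratio of the full transcript is then at least $1/2$ with $P_0$-probability at least $0.88$. Hence $\int\min(dP_0,dP_{s_*})\ge0.44$.

The risks at the two maps therefore sum to at least $0.22\|\Delta(s_*)\|^2$. The curve has nonzero derivative at $0$, so this is at least a constant times $s_*^2\asymp1/(g^3A)$. Decreasing $c_1$ if necessary completes the proof. □

Theorem 4 is tight up to its logarithmic factor. Let each client in a cell's group post one bit with mean $ab_i\sin(y_{ic}/\tau)$. This is a one-round $\epsilon$-LDP protocol, and the bits have mean $aqe^{-1/(2\tau^2)}\sin(\theta/\tau)$. Inverting this function on $[-B,B]$ and forming the pilot gives risk $O(1/(1+n\epsilon^2))$.

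## VI. Analytical Evaluation

### A. Comparison Across Protocol Classes

Table I collects the results under Assumptions 1 and 2, for large $n$, $\epsilon\le1$ and $\delta\le n^{-2}$. Its first row applies to every pure $\epsilon$-LDP protocol, including those based on the Laplace mechanism used in [1].

**TABLE I: Minimax risk under location privacy**

| Protocols | Regime | Risk |
|---|---|---|
| $\delta=0$, or one round | all | $1/(1+n\epsilon^2)$, up to $O(\log^3n)$ |
| Fully interactive | $n\epsilon^2\le c_1\log(1/\delta)$ | $1/(1+n\epsilon^2)$, up to $O(\log^3n)$ |
| Fully interactive | $n\epsilon^2\ge C\log(1/\delta)$ | $O(1/n)$ |
| Fully interactive | $n\epsilon^2/\log(1/\delta)\to\infty$, $\epsilon\to0$ | $(1+o(1))\max_{\mathcal Y}V/n$ |

### B. Evaluation of the Sparsity Rate

Suppose that each client senses each cell independently with probability $q>0$. It then takes $k=qd$ readings on average. Let $u_c^\top$ be row $c$ of $U$, and define the coherence $\mu=(d/D)\max_c\|u_c\|^2$.

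*Theorem 5 (Price of location privacy):* In this model, for every $Y\in\mathcal Y$,

$$\max\Big\{1,\frac Dk\Big\}\le\frac{V(Y)}{V_0(Y)}\le1+\frac{\mu D}k.$$

*Proof:* We have $\mathbb E_LF_L=qI$, so $V_0=D/q$. For $X\in\mathcal X$, Cauchy–Schwarz gives

$$\|X\|_*^2\le(\mathbb E_L\|LU\|_*)^2\le\mathbb E_L[\operatorname{rank}(LU)]\ \mathbb E_L[\operatorname{tr}F_L]\le\min\{k,D\}\,qD.$$

Jensen's inequality for the singular values gives $\|X^{-1}\|_F^2\ge D^3/\|X\|_*^2$. The lower bound follows from (11).

For the upper bound, put $v=q+\mu D/d$. Independence of the cells gives

$$\mathbb E_LF_L^2=q^2I+q(1-q)\sum_c\|u_c\|^2u_cu_c^\top\preceq qvI.$$

For $x\ge0$ we have $\sqrt x\ge(3x-x^2/v)/(2\sqrt v)$. With $x=vz^2$, this is the inequality $z(z-1)^2(z+2)\ge0$. Applying it to the eigenvalues of $F_L$ and averaging yields

$$\mathbb E_LF_L^{1/2}\succeq(q/\sqrt v)\,I.$$

The matrix on the left lies in $\mathcal X$, so $V\le Dv/q^2=V_0(1+\mu D/k)$. □

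For bounded coherence, in the regime of Corollary 1, location privacy is thus nearly free when $k\gg D$. When $k\le D$, the mean squared error per cell has order $D^2/(nk^2)$. In that range the error falls quadratically with the number of readings per client and only linearly with the number of clients.

## VII. Conclusion

For a fixed smooth model with sparse masks and Gaussian sensor noise, we determined the cost of hiding where clients sensed. With $\delta\le n^{-2}$, the privacy parameters set a threshold of order $\epsilon^{-2}\log(1/\delta)$ on the number of clients. Below it, the LDP rate is unavoidable up to logarithms. Far above it, as $\epsilon\to0$, the risk is given exactly by (5) and no longer depends on the privacy parameters.

We do not determine how the threshold optimally scales with $T$ and $N$, and our sufficient number of clients is large for large maps. The protocol also relies on a known mask law, on sensor errors that stay secret, and on a server that computes the anchors correctly. Relaxing these requirements remains open.
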